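# Budget Allocation against an Unknown Competitor: Constant-Factor Guarantee and Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the budget allocation problem with a competitor, introduced by Soma et al. (Soma et al., 2014). Their $(1-1/e)$-approximation algorithm must be told the competitor's allocation.

We show that a constant factor can be guaranteed without this information. Suppose that the competitor's advertisements are no more effective than ours. Then in polynomial time one can draw a random allocation whose expected influence is a constant fraction of that of the best response, *simultaneously for every allocation of the competitor*.

We also determine the best constant. If the budgets are equal and each source is cheap compared with the budget, it is exactly $1/e$, unless NP = RP. We find the exact threshold against every larger competitor as well. For equal budgets and arbitrary costs we obtain $(1-1/e)/2-\varepsilon$. The threshold $1/e$ extends to competitive influence maximization in arbitrary networks. In contrast, for general submodular functions given by an oracle, no ratio better than $O(\log^2 n/n)$ can be achieved efficiently.

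## 1. Introduction

Kempe, Kleinberg and Tardos (Kempe et al., 2003) formulated viral marketing as the choice of a few seed nodes that maximize a submodular function. Alon et al. (Alon et al., 2012) replaced seeds by budgets. Their model has a bipartite graph between a set $S$ of sources (media channels) and a set $T$ of targets (customers). A source $s$ that receives a budget $b(s)\le c(s)$ makes $b(s)$ independent trials on each neighbor, and the $i$th trial succeeds with probability $p_s^{(i)}$.

Soma et al. (Soma et al., 2014) recognized this as submodular maximization over the integer lattice. That allowed them to add costs, with a constraint $w\cdot b\le B$, and a competitor. In their *competitor model*, the competitor has an allocation $\tilde b$ and success probabilities $\tilde p_s^{(i)}$. In step $i$ the competitor's $i$th trials come first and the advertiser's follow. Once the competitor holds a target, the advertiser's success probability on it drops to $q_s^{(i)}\le p_s^{(i)}$. The advertiser never loses a target that it has won.

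Let $f(b\mid\tilde b)$ be the expected number of targets won by the advertiser, and let $\mathrm{opt}(\tilde b)$ be its maximum over feasible $b$. Given $\tilde b$, Soma et al. find an allocation of value at least $(1-1/e)\,\mathrm{opt}(\tilde b)$. This leaves three issues.

1. *Knowledge of the competitor.* Firms rarely disclose their plans. Soma et al. observed in experiments that ignoring the competitor cost very little, but this can fail badly. Take two disjoint edges with $p=\tilde p=1$ and $q=0$, and let each player afford one source. Every deterministic allocation wins nothing against a competitor who makes the same choice. Can the competitor's allocation be dispensed with in the worst case?

2. *A competitor who reacts.* A competitor may choose $\tilde b$ after learning our algorithm. The usual methods for such games repeatedly compute the opponent's best response. Here that step contains the maximum coverage problem, and it is NP-hard even to decide whether the competitor can reduce our payoff to zero.

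3. *The role of submodularity.* Submodularity explains the guarantee against a known competitor. Is it also sufficient against an unknown one?

### Our Contribution

We answer all three questions. Fix $r\ge1$, and call $\tilde b$ *admissible* if $0\le\tilde b\le c$ and $w\cdot\tilde b\le rB$. We say that a random allocation $b$ is *$\alpha$-dominant* if

$$\mathbf E\,f(b\mid\tilde b)\ \ge\ \alpha\cdot\mathrm{opt}(\tilde b)\qquad\text{for every admissible }\tilde b. \tag{1}$$

Thus the competitor may know the distribution of $b$, but not its outcome, while the benchmark knows $\tilde b$. There is no additive error in (1), although $\mathrm{opt}(\tilde b)$ can be exponentially small. In particular, an $\alpha$-dominant allocation secures an $\alpha$ fraction of the maximin value of the game.

Put $\varphi(z)=1-e^{-z}$, and define $\alpha(r)=\varphi(\mu)$, where $\mu\in(0,\frac1{r+1}]$ solves

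$$\varphi(\mu)=\int_0^1\varphi(\sigma u)\,du,\qquad \sigma=1-(r-1)\mu. \tag{2}$$

The solution exists and is unique. Indeed, the left side minus the right side is strictly increasing in $\mu$, negative at $0$, and nonnegative at $\frac1{r+1}$ by Jensen's inequality. We have

$$\alpha(1)=1/e,\qquad\alpha(2)\approx0.274,\qquad\alpha(3)\approx0.217,\qquad\alpha(r)\sim1/r\quad(r\to\infty).$$

Assume that $\tilde p\le p$ and that $w(s)c(s)\le B$ for all $s$. Our results are the following.

- If each source costs a small fraction of $B$, an $(\alpha(r)-\varepsilon)$-dominant allocation can be drawn in polynomial time. No smallness assumption is needed for uniform costs and nonincreasing probabilities.
- For every $r\ge1$, no polynomial-time algorithm achieves $\alpha(r)+\varepsilon$ unless NP = RP, even when all sources are cheap.
- For arbitrary costs, the best ratio without computational limits is exactly $1/\lceil2r\rceil$. We achieve $1-1/e-\varepsilon$ times this in polynomial time.
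- The ratio $\alpha(r)-\varepsilon$ also holds for competitive diffusion in arbitrary networks, where $1/e$ is again optimal for equal budgets.
- Submodularity alone is not sufficient. In the oracle model a $1/2$-dominant solution exists, but efficient algorithms achieve only $O(\log^2n/n)$.

Earlier guarantees for competitive diffusion in general networks concern the response to a known opponent (Bharathi et al., 2007; Budak et al., 2011). Strategies against an unknown opponent have been obtained on special trees (Janssen & Vautour, 2014) and for the additive payoffs of the Colonel Blotto game (Ahmadinejad et al., 2016). Wilder (Wilder, 2018) approximates maximin strategies in submodular games, provided that the opponent's best response to a product distribution can be computed. That condition fails here. To our knowledge, no constant ratio in the sense of (1) was known for these models.

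The closest earlier technique comes from voting. Maximal lotteries (Fishburn, 1984) and stable lotteries (Cheng et al., 2019) bound the expected fraction of all voters who prefer a rival candidate or committee. Cheng et al. apply the minimax theorem and then imitate the opponent's marginal probabilities, and we borrow this idea. A bound relative to all targets does not give (1) when the competitor leaves little to be won. We therefore imitate both the competitor and the best response to it, and we analyze this mixture by a sharp inequality for a single target (Lemma 2.2). The inequality remains valid for a linear relaxation of the competitor, so we never need to solve the competitor's problem.

Section 2 presents a general model and the algorithms. Section 3 applies them to budget allocation and other problems. Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

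## 2. Maximization over the Integer Lattice against an Unknown Competitor

Let $c\in\mathbf Z_+^S$, let $w\in\mathbf R^S$ be positive, and let $B>0$. An allocation is an integer vector $b$ with $0\le b\le c$. It is *feasible* if $w\cdot b\le B$. We assume that

$$\omega:=\max_{s\in S}w(s)c(s)/B\le1,$$

which loses no generality when $r=1$.

In the *score model*, a source $s$ with budget $k$ gives each target $t$ a random score in $\{0,\dots,L\}$. Let $a_{t,\ell}(s,k)$ be the probability that this score exceeds $\ell$. We require it to be nondecreasing in $k$ and zero for $k=0$. These numbers are listed in the input, and all input numbers are rational. The competitor has corresponding probabilities $\tilde a\le a$, which the algorithm need not know. At each target, the scores from different sources and different players are independent.

Let $Z_t(b)$ and $\tilde Z_t(\tilde b)$ be the highest scores of the two players at $t$. The advertiser wins $t$ if its score is strictly higher, so

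$$f(b\mid\tilde b)=\sum_{t\in T}\sum_{\ell=0}^L\Pr[\tilde Z_t(\tilde b)=\ell]\,\Pr[Z_t(b)>\ell]. \tag{3}$$

Our main theorem is as follows.

**Theorem 2.1.** *In the score model, each of the following can be drawn in time polynomial in the input size and $1/\varepsilon$.*

*(a) An allocation that is always feasible and is $((1-\omega)\alpha(r)-\varepsilon)$-dominant.*

*(b) An $(\alpha(r)-\varepsilon)$-dominant allocation with $\mathbf E[w\cdot b]\le B$. If $c$ and $w$ are all-one vectors and $B$ is an integer, this allocation is always feasible.*

We need two lemmas. The first concerns a single target. One should read $\nu(\ell)$ as the probability that the competitor scores $\ell$, and $\gamma(\ell)$ as the probability that it scores $\ell$ and loses to the best response.

**Lemma 2.2.** *Let $g:\mathbf R_+\to\mathbf R_+$ be continuous, concave and nondecreasing, with $g(0)=0$. Let $\lambda\ge\mu>0$ and*

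$$\beta\le\min\Big\{g(\mu),\ \int_0^1g((\lambda+\mu)u)\,du\Big\}. \tag{4}$$

*For every probability distribution $\nu$ on $\{0,\dots,L\}$ and every $\gamma$ with $0\le\gamma\le\nu$, we have*

$$\sum_\ell\nu(\ell)\,g\Big(\mu\sum_{i>\ell}\nu(i)+\lambda\sum_{i\ge\ell}\gamma(i)\Big)\ \ge\ \beta\sum_\ell\gamma(\ell).$$

A *fractional allocation* is a nonnegative vector $x=(x(s,k))_{s\in S,\,1\le k\le c(s)}$ with $\sum_kx(s,k)\le1$ for each $s$. We regard $x(s,\cdot)$ as a distribution on $\{0,\dots,c(s)\}$ by putting the remaining mass on $0$. Define

$$\mathrm{cost}(x)=\sum_{s,k}w(s)\,k\,x(s,k),\qquad A_{t,\ell}(x)=\sum_{s,k}a_{t,\ell}(s,k)\,x(s,k).$$

Let $P_0$ be the polytope of fractional allocations of cost at most $B$. We write $x^b$ for the fractional allocation concentrated on $b$.

The second lemma adapts pipage rounding and dependent rounding (Ageev & Sviridenko, 2004; Gandhi et al., 2006) to this setting.

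**Lemma 2.3.** *Given a fractional allocation $x$, we can draw in polynomial time an allocation $b$ with the following properties.*

*(i) $\Pr[b(s)=k]=x(s,k)$ for all $s$ and $k$.*

*(ii) $\Pr[Z_t(b)>\ell]\ge\varphi(A_{t,\ell}(x))$ for all $t$ and $\ell$, where the probability includes the choice of $b$.*

*(iii) In every outcome, either $w\cdot b=\mathrm{cost}(x)$, or $w\cdot b<\mathrm{cost}(x)+w(s)b(s)$ for some $s$ such that $x(s,\cdot)$ is not a point mass.*

### 2.1. $(\alpha(r)-\varepsilon)$-Dominant Algorithm

A *relaxation* is a polytope $P$ with nonnegative linear functions $A_{t,\ell}$ such that, for every feasible $b$, some $o\in P$ satisfies $\Pr[Z_t(b)>\ell]\le A_{t,\ell}(o)$ for all $t,\ell$. By the union bound, $P_0$ is a relaxation. We say that $P$ *captures $\tilde b$ with factor $\rho$* if some $y\in P$ satisfies

$$\Pr[\tilde Z_t(\tilde b)>\ell]\le\rho A_{t,\ell}(y)\qquad\text{for all }t,\ell. \tag{5}$$

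We relax the competitor and the best response together. Let $Q$ be the polytope of tuples $(y,o,\nu,\gamma)$ in which $y,o\in P$, each $\nu_t$ is a probability distribution on $\{0,\dots,L\}$, $0\le\gamma_t\le\nu_t$, and

$$\sum_{i>\ell}\nu_t(i)\le\rho A_{t,\ell}(y),\qquad\sum_{i\ge\ell}\gamma_t(i)\le A_{t,\ell}(o)\qquad\text{for all }t,\ell. \tag{6}$$

For a piecewise linear $g$ as in Lemma 2.2, let $R$ be the polytope of pairs $(x,u)$ with $x\in P$ and $0\le u_{t,\ell}\le g(A_{t,\ell}(x))$. Consider

$$\max_{(x,u)\in R}\ \min_{(y,o,\nu,\gamma)\in Q}\ \sum_{t,\ell}\big(\nu_t(\ell)\,u_{t,\ell}-\beta\,\gamma_t(\ell)\big). \tag{7}$$

The inner problem is a feasible, bounded linear program in which $u$ appears only in the objective. Replacing it by its dual turns (7) into a single linear program. Its size is polynomial in the descriptions of $P$, $A$, $g$, $\rho$ and $\beta$.

**Lemma 2.4.** *Let $P$ be a relaxation. Suppose that (4) holds for some $\lambda\ge\mu>0$ with $\lambda+\rho\mu=1$. If $(x,u)$ is optimal for (7), then every $\tilde b$ captured with factor $\rho$ satisfies*

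$$\sum_{t,\ell}\Pr[\tilde Z_t(\tilde b)=\ell]\ g(A_{t,\ell}(x))\ \ge\ \beta\cdot\mathrm{opt}(\tilde b).$$

Algorithm 1 solves (7) with a piecewise linear approximation of $\varphi$ and rounds the solution. We prove its correctness in Appendix A.

---

**Algorithm 1** DOMINANTALLOCATION

**Input:** an instance of the score model, and $\delta>0$ with $1/\delta$ an integer

1. Let $g$ interpolate linearly the values $g(i\delta)=1-(1+\delta)^{-i}$ for $i=0,\dots,1/\delta$, and let it be constant on $[1,\infty)$.
2. Choose a rational $\beta$ with $\alpha(r)-2\delta\le\beta\le\alpha(r)/(1+\delta)$.
3. Solve (7) with $P=P_0$ and $\rho=r$, and let $x$ be the resulting fractional allocation.
4. For part (a) of Theorem 2.1, replace $x$ by $(1-\omega)x$.
5. **return** the allocation obtained from $x$ by Lemma 2.3.

---

### 2.2. Algorithm under Arbitrary Costs

Theorem 2.1(a) is weak if one source can absorb most of the budget. We handle this case by changing the relaxation. The new relaxation enumerates the most expensive sources, in the spirit of (Sviridenko, 2004; Soma et al., 2014). Since there is no single optimum to guess, the linear program chooses a distribution over the guesses.

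**Theorem 2.5.** *Every instance of the score model has a random feasible allocation that is $1/\lceil2r\rceil$-dominant, and this constant is best possible. For fixed $\varepsilon>0$, a feasible $(1-1/e-\varepsilon)/\lceil2r\rceil$-dominant allocation can be drawn in polynomial time.*

In particular, a $1/2$-dominant allocation always exists for equal budgets. The barrier at $1/e$ in Section 4 is therefore purely computational.

## 3. Applications of the Score Model

### 3.1. Budget Allocation Problem with an Unknown Competitor

**Theorem 3.1.** *Theorems 2.1 and 2.5 hold for the competitor model with $\tilde p\le p$ and $\omega\le1$.*

*Proof.* Let $L=1+\max_sc(s)$. On each neighbor of $s$, let the advertiser's $i$th trial score $L$ with probability $q_s^{(i)}$, score $L-i$ with probability $p_s^{(i)}-q_s^{(i)}$, and score $0$ otherwise. Let the competitor's $i$th trial score $L-i$ with probability $\tilde p_s^{(i)}$, and $0$ otherwise. A source with budget $k$ gives the highest score of its first $k$ trials. Then $a$ is nondecreasing in $k$, and $\tilde a\le a$.

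Suppose that the competitor's first successful trial on $t$ is in step $j$. The advertiser's $i$th trial then has a higher score with probability $p_s^{(i)}$ if $i<j$, and with probability $q_s^{(i)}$ if $i\ge j$. If the competitor never succeeds, the probability is always $p_s^{(i)}$. Hence (3) is the payoff of the competitor model. □

Some bound on $\tilde p$ is necessary. Take $n$ disjoint edges with $p=1$, $q=0$ and $c=w=B=1$. For each target, add a source with $p=0$ and $\tilde p=1$ that is adjacent to all the other targets. No allocation is then better than $1/n$-dominant.

### 3.2. Nonincreasing Influence Probabilities

**Theorem 3.2.** *In the competitor model, suppose that $w$ is the all-one vector, $B$ is a positive integer, $\tilde p\le p$, and $p_s^{(i)}$ and $q_s^{(i)}$ are nonincreasing in $i$. Then a feasible $(\alpha(r)-\varepsilon)$-dominant allocation can be drawn in polynomial time.*

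*Proof.* Regard each trial $(s,i)$ as a separate source with capacity and cost one, and with the scores defined above. This only enlarges the strategy sets of both players. Theorem 2.1(b) selects at most $B$ trials. If it selects $k$ trials of $s$, replace them by the first $k$. The probability that trial $(s,i)$ scores above any given level is nonincreasing in $i$. Thus the replacement does not decrease (3) for any $\tilde b$. □

### 3.3. Other Applications

**Competitive Diffusion in Networks.** Consider a directed graph on $n$ nodes whose arcs have random delays in $(0,\infty]$ that can be sampled in polynomial time. The advertiser picks a set $X$ of at most $k$ seeds, and the competitor picks a set $Y$ of at most $rk$ seeds. Both campaigns spread with the same delays. A node adopts and forwards the first campaign to reach it, and ties go to the competitor. Independent delays in $\{1,\infty\}$ give the competitive independent cascade model.

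**Theorem 3.3.** *In every such network, an $(\alpha(r)-\varepsilon)$-dominant set of at most $k$ seeds can be drawn in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* For fixed delays, the advertiser wins $v$ exactly when $d(X,v)<d(Y,v)$, where $d$ is the shortest path distance. Assume $\varepsilon\le1/2$, and draw $M=\lceil n^2(n+\ln(1/\varepsilon))/\varepsilon^2\rceil$ samples of the delays. By Hoeffding's inequality, with probability at least $1-\varepsilon$ the empirical payoff is within $\varepsilon$ of the true payoff for all $4^n$ pairs $(X,Y)$.

The empirical game is a score model with unit costs. Its targets are the pairs of a sample and a node. Scores are deterministic ranks of distances, with nearer sources scoring higher and infinite distance scoring $0$. Apply Theorem 2.1(b). If $Y$ is not the whole node set, then $\mathrm{opt}(Y)\ge1$, and the expected payoff is at least

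$$(1-\varepsilon)\big((\alpha(r)-\varepsilon)(\mathrm{opt}(Y)-\varepsilon)-\varepsilon\big)\ge(\alpha(r)-4\varepsilon)\,\mathrm{opt}(Y).$$

Otherwise $\mathrm{opt}(Y)=0$. Rescaling $\varepsilon$ completes the proof. □

**Competitive Facility Location.** Two firms open facilities, and each customer goes to the firm that owns his or her most preferred open facility, with ties going to the competitor. This is the score model with $c\equiv1$ and deterministic scores. Theorems 2.1 and 2.5 apply to arbitrary preferences, with no metric assumption.

**Several or Stronger Competitors.** The proof of Theorem 2.1 uses the competitor's budget and probabilities only through (5). Suppose that the advertiser must outscore $m$ rivals, each with budget $B$ and with $\tilde a\le\kappa a$ for some $\kappa\ge1$. The average of their fractional allocations satisfies (5) with $\rho=\kappa m$. Hence Theorem 2.1 holds with $r=\kappa m$.

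## 4. Lower Bounds

The ratio $\alpha(r)$ is optimal already in the model of Soma et al.

**Theorem 4.1.** *Fix a rational $r\ge1$ and constants $\varepsilon,\omega_0>0$. Unless NP = RP, no randomized polynomial-time algorithm draws feasible $(\alpha(r)+\varepsilon)$-dominant allocations in the competitor model. This holds even if $p=\tilde p$ takes values in $\{0,1\}$, $q=0$ and $\omega\le\omega_0$. For $r=1$, the same bound holds for the networks of Theorem 3.3.*

The two sides of (2) correspond to two ways of competing. The competitor can occupy all markets but one, so that the advertiser must guess which is free. It can also enter all markets at varying speeds, so that an informed advertiser wins each of them narrowly. Our reduction combines the two. The second resembles the uniformly distributed offers in (Myerson, 1993).

We now turn to the third issue. Let $F$ be a monotone submodular set function on $n$ elements. Let both players choose at most $k$ elements, and put $f(X\mid Y)=F(X\cup Y)-F(Y)$. For coverage functions this is a special case of the competitor model, and Theorem 3.2 gives the ratio $1/e-\varepsilon$.

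**Theorem 4.2.** *A $1/2$-dominant random set exists for every $F$. However, for $k=\lceil\log_2^2n\rceil$, an algorithm that makes polynomially many queries to an evaluation oracle for $F$ can guarantee only the ratio $O(\log^2n/n)$.*

Both theorems are proved in Appendix C.

## 5. Conclusion

An advertiser can obtain a constant fraction of the best response without seeing the competitor's allocation. When sources are cheap, the optimal polynomial-time ratio is $\alpha(r)$. For equal budgets, losing sight of the competitor therefore lowers the threshold from $1-1/e$ to $1/e$.

Two questions remain open. For equal budgets and arbitrarily expensive sources, we have only located the threshold between $(1-1/e)/2\approx0.316$ and $1/e\approx0.368$. Also, our algorithm solves a linear program, and we do not know whether a nearly linear running time is possible.

## A. Proofs of Theorems 2.1 and 2.5

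### A.1. Proof of Theorem 2.1

Run Algorithm 1 with $\delta=1/\lceil2/\varepsilon\rceil$. The function $g$ is concave and nondecreasing. We have $g\le\varphi$ at the breakpoints, and hence everywhere, since $\varphi$ is concave and increasing. For $z\in(i\delta,(i+1)\delta)\subseteq[0,1]$, the slope of $g$ is $(1+\delta)^{-i-1}\ge e^{-z}/(1+\delta)$. Therefore $g\ge\varphi/(1+\delta)$ on $[0,1]$.

Take $\mu$ and $\sigma$ from (2), and let $\lambda=1-r\mu$. Then $\lambda+\mu=\sigma\le1$, and $\lambda\ge\mu$ because $\mu\le1/(r+1)$. By (2), both terms on the right of (4) are at least $\alpha(r)/(1+\delta)\ge\beta$.

Let $\tilde b$ be admissible. Then $y=x^{\tilde b}/r$ lies in $P_0$. The union bound and $\tilde a\le a$ give (5) with $\rho=r$. By Lemma 2.4, the solution $x$ found in Step 3 satisfies

$$\sum_{t,\ell}\Pr[\tilde Z_t(\tilde b)=\ell]\ \varphi(A_{t,\ell}(x))\ge\beta\cdot\mathrm{opt}(\tilde b). \tag{8}$$

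For (b), we round $x$. By (3), (8) and Lemma 2.3(ii), the output is $\beta$-dominant. Its expected cost is at most $B$ by Lemma 2.3(i). If $c$ and $w$ are all-one vectors, Lemma 2.3(iii) gives $w\cdot b<B+1$, so $b$ is feasible when $B$ is an integer.

For (a), we round $(1-\omega)x$. Lemma 2.3(iii) gives $w\cdot b\le(1-\omega)B+\omega B=B$. Since $\varphi((1-\omega)z)\ge(1-\omega)\varphi(z)$, the output is $(1-\omega)\beta$-dominant.

Finally, $\beta\ge\alpha(r)-\varepsilon$, and every step takes polynomial time. □

### A.2. Proof of Theorem 2.5

Put $m=\lceil2r\rceil-1$.

**Lemma A.1.** *Let $P$ be a relaxation and let $\theta>0$. Suppose that each $x\in P$ can be rounded to a random feasible $b$ with $\Pr[Z_t(b)>\ell]\ge\theta A_{t,\ell}(x)$ for all $t,\ell$. Then rounding a solution of (7) with $g(z)=\theta z$, $\rho=m$ and $\beta=\theta/(m+1)$ gives a $\beta$-dominant allocation.*

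*Proof.* Partition the support of an admissible $\tilde b$ into as few feasible parts as possible. Such a partition exists because $\omega\le1$. Any two parts together cost more than $B$, so there are fewer than $2r$ parts. Thus $\tilde b=b_1+\dots+b_m$, where the $b_i$ are feasible, possibly zero, and have disjoint supports.

The union bound, independence and $\tilde a\le a$ give

$$\Pr[\tilde Z_t(\tilde b)>\ell]\le\sum_{i=1}^m\Pr[Z_t(b_i)>\ell].$$

Hence the average of the points of $P$ representing $b_1,\dots,b_m$ satisfies (5) with $\rho=m$. Condition (4) holds with $\lambda=\mu=1/(m+1)$. Now apply Lemma 2.4 and (3). □

*Existence.* Let $P$ be the simplex of distributions over feasible allocations, and let $A_{t,\ell}$ be the exact probability that $Z_t>\ell$. Lemma A.1 applies with $\theta=1$.

*Optimality.* Take $m+1$ disjoint edges in the competitor model, with $c=1$, $p=\tilde p=1$ and $q=0$. Give every source the cost $\min\{B,rB/m\}$, which exceeds $B/2$. The advertiser can buy only one source, so some source is bought with probability at most $1/(m+1)$. The competitor buys all the others.

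*Polynomial time.* Let $K=\lceil2/\varepsilon\rceil$. For each feasible allocation $h$ with at most $K$ nonzero entries, define a polytope $P_h\subseteq P_0$ as follows. If $h$ has fewer than $K$ nonzero entries, let $P_h=\{x^h\}$. Otherwise let $P_h$ consist of those $x\in P_0$ that agree with $x^h$ on the support of $h$ and elsewhere use only pairs $(s,k)$ with

$$w(s)k\le\min_{s':\,h(s')>0}w(s')h(s').$$

Let $P$ be the polytope of families $(\pi_h,x_h,v_h)_h$ such that

$$\pi_h\ge0,\quad\sum_h\pi_h=1,\quad x_h\in\pi_hP_h,\quad0\le v_{h,t,\ell}\le\min\{\pi_h,A_{t,\ell}(x_h)\}.$$

Equip it with the linear functions $A'_{t,\ell}=\sum_hv_{h,t,\ell}$. For fixed $K$ this description has polynomial size. It is a relaxation, because every feasible $b$ has $x^b\in P_h$, where $h$ is the restriction of $b$ to the $K$ sources on which it spends most.

To round a point of $P$, choose $h$ with probability $\pi_h$ and apply Lemma 2.3 to $x_h/\pi_h$. If $h$ has $K$ nonzero entries, choose one of them uniformly at random and set it to zero. By Lemma 2.3(i) and (iii) and the definition of $P_h$, the result is feasible.

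Condition on $h$. Before the deletion, the probability that $Z_t>\ell$ is at least

$$\varphi(v_{h,t,\ell}/\pi_h)\ge(1-1/e)\,v_{h,t,\ell}/\pi_h.$$

Any given source that scores above $\ell$ survives the deletion with probability at least $1-1/K$. Averaging over $h$, we see that Lemma A.1 applies to $(P,A')$ with any rational $\theta\le(1-1/K)(1-1/e)$. We may take $\theta\ge1-1/e-\varepsilon$. □

## B. Proofs of Lemmas

### B.1. Proof of Lemma 2.2

Put $\sigma=\lambda+\mu$. Let $z_\ell$ denote the argument of $g$ in the $\ell$th term, and define

$$W(\xi,\zeta)=\frac1\sigma\int_{\mu\zeta}^{\mu\zeta+\sigma\xi}g(z)\,dz.$$

Fix $\ell$, and let $\xi=\sum_{i>\ell}\gamma(i)$, $\zeta=\sum_{i>\ell}(\nu(i)-\gamma(i))$ and $\xi'=\xi+\gamma(\ell)$. Then $z_\ell=\mu\zeta+\sigma\xi+\lambda\gamma(\ell)$. Jensen's inequality and $\sigma/2\le\lambda$ give

$$W(\xi',\zeta)-W(\xi,\zeta)\le\gamma(\ell)\,g\big(\mu\zeta+\sigma\xi+\sigma\gamma(\ell)/2\big)\le\gamma(\ell)\,g(z_\ell). \tag{9}$$

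Since $g$ is concave and $g(0)=0$, every $\zeta'\ge0$ satisfies

$$\frac{\partial W}{\partial\zeta}(\xi',\zeta')=\frac\mu\sigma\big(g(\mu\zeta'+\sigma\xi')-g(\mu\zeta')\big)\le\frac\mu\sigma\,g(\sigma\xi')\le g(\mu\xi')\le g(z_\ell).$$

The last step uses $\mu\xi'\le\lambda\xi'\le z_\ell$. Therefore

$$W\big(\xi',\zeta+\nu(\ell)-\gamma(\ell)\big)-W(\xi',\zeta)\le(\nu(\ell)-\gamma(\ell))\,g(z_\ell). \tag{10}$$

Add (9) and (10) and sum over $\ell=L,\dots,0$. The left sides telescope. With $G=\sum_\ell\gamma(\ell)$, we obtain

$$\sum_\ell\nu(\ell)\,g(z_\ell)\ge W(G,1-G).$$

It remains to show that $H(\xi)=W(\xi,1-\xi)-\beta\xi$ is nonnegative on $[0,1]$. Its derivative

$$H'(\xi)=\frac{\lambda\,g(\mu+\lambda\xi)+\mu\,g(\mu-\mu\xi)}{\sigma}-\beta$$

is concave, and $H'(0)=g(\mu)-\beta\ge0$. Thus the set where $H'\ge0$ is an interval starting at $0$, and $H$ attains its minimum at an endpoint of $[0,1]$. We have $H(0)=0$, and $H(1)=\int_0^1g(\sigma u)\,du-\beta\ge0$ by (4). □

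### B.2. Proof of Lemma 2.3

For a fractional allocation $x$, put

$$M_{t,\ell}(x)=\prod_{s\in S}\Big(1-\sum_ka_{t,\ell}(s,k)\,x(s,k)\Big)\le e^{-A_{t,\ell}(x)}.$$

Call a source *undecided* if its distribution is not a point mass. While there are two undecided sources $s$ and $s'$, choose $k_1<k_2$ in the support of $x(s,\cdot)$ and $k_1'<k_2'$ in the support of $x(s',\cdot)$. For a real parameter $\tau$, make the following two changes:

- At $s$, move mass $\tau/(w(s)(k_2-k_1))$ from $k_1$ to $k_2$.
- At $s'$, move mass $\tau/(w(s')(k_2'-k_1'))$ from $k_2'$ to $k_1'$.

The cost is unchanged. The masses stay nonnegative for $\tau$ in a closed interval with $0$ in its interior. Choose $\tau$ at random from the two endpoints so that $\mathbf E\tau=0$. This preserves $x$ in expectation and shrinks one of the supports, so the process ends after at most $\sum_sc(s)$ steps.

As a function of $\tau$, $M_{t,\ell}$ is a nonnegative constant times the product of a nonincreasing and a nondecreasing affine function. It is therefore concave, and its expectation does not increase.

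At the end, at most one source is undecided, and we draw its budget from its current distribution. Property (i) follows because expectations were preserved. Given the final fractional allocation, the probability that $Z_t(b)\le\ell$ is the final value of $M_{t,\ell}$, which proves (ii). If no source is undecided, then $w\cdot b=\mathrm{cost}(x)$. Otherwise the undecided source has positive expected cost, so the other sources together cost less than $\mathrm{cost}(x)$. This proves (iii). □

### B.3. Proof of Lemma 2.4

We first show that the value of (7) is nonnegative. The objective is affine in each player's variables, so the minimax theorem lets us fix $(y,o,\nu,\gamma)\in Q$ first. Respond with

$$x'=\lambda o+\rho\mu y,\qquad u'_{t,\ell}=g(A_{t,\ell}(x')).$$

The point $x'$ is a convex combination of $o$ and $y$, so it lies in $P$. By (6),

$$A_{t,\ell}(x')\ge\lambda\sum_{i\ge\ell}\gamma_t(i)+\mu\sum_{i>\ell}\nu_t(i).$$

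Lemma 2.2, applied to each target, shows that the objective is nonnegative.

Now let $\tilde b$ be captured by $y$. Let $b^*$ be a best response to $\tilde b$, and let $o\in P$ represent $b^*$. Define

$$\nu_t(\ell)=\Pr[\tilde Z_t(\tilde b)=\ell],\qquad\gamma_t(\ell)=\Pr[\tilde Z_t(\tilde b)=\ell\text{ and }Z_t(b^*)>\ell].$$

The first inequality in (6) is (5). The second holds because $\sum_{i\ge\ell}\gamma_t(i)\le\Pr[Z_t(b^*)>\ell]$. Hence this tuple belongs to $Q$, and $\sum_{t,\ell}\gamma_t(\ell)=\mathrm{opt}(\tilde b)$. For an optimal $(x,u)$ we conclude that

$$\sum_{t,\ell}\nu_t(\ell)\,g(A_{t,\ell}(x))\ge\sum_{t,\ell}\nu_t(\ell)\,u_{t,\ell}\ge\beta\cdot\mathrm{opt}(\tilde b).\qquad\square$$

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 4.1

We use the following theorem from (Feige et al., 2004), which strengthens (Feige, 1998). For all constants $c_0,\eta>0$, given a family $\mathcal C$ of subsets of a finite set $U$ and an integer $k$, it is NP-hard to distinguish between these two cases.

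- YES: some $k$ members of $\mathcal C$ cover $U$.
- NO: for every $j\le c_0k$, any $j$ members cover at most a fraction $1-(1-1/k)^j+\eta$ of $U$.

Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ exceeds any given constant. Taking $c_0$ and $k$ large and rescaling $\eta$, we may assume that in the NO case

$$\text{any }j\text{ members cover at most a fraction }\varphi(j/k)+\eta\text{ of }U,\quad\text{for every }j\ge0. \tag{11}$$

**Construction.** Take $\mu$ and $\sigma$ from (2). Let $\eta=\varepsilon/4$ and $N=\lceil4(r+2)/\varepsilon\rceil$. Define

$$\pi_d=\frac1N\sum_{i=d}^Ne^{-\sigma i/N}\quad(1\le d\le N),\qquad\Pi=\sum_{d=1}^N\pi_d=\sum_{i=1}^N\frac iN\,e^{-\sigma i/N},$$

$$D=\lfloor(r-1)\Pi e^\mu\rfloor,\qquad\pi_0=De^{-\mu}/N,\qquad B=\Pi+\pi_0.$$

A source with *delay* $d$ and *price* $\pi$ has $c(s)=d$ and $w(s)=\pi/d$. For both players, its $d$th trial succeeds with probability one and its earlier trials fail. We set $q=0$. Such a source has an effect only if it is *bought*, meaning that $b(s)=d$.

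The graph has two kinds of components.

- There are $N$ *race blocks*. The targets of each form a copy of $U$. For each $C\in\mathcal C$ and each $d\le N$, the block has a source adjacent to $C$, with delay $d$ and price $\pi_d/k$.
- There are $N$ *tie blocks*, omitted if $D=0$. Each has $D$ targets for every element of $U$. For each $C\in\mathcal C$, the block has a source adjacent to all copies of the elements of $C$, with delay $1$ and price $\pi_0/k$.

Every source has price at most $B/k$, so $\omega\le\omega_0$ for large $k$.

Given an allocation $b$, let $\chi_{j,i}$ be the fraction of race block $j$ covered by bought sources of delay at most $i$. Let $\chi_j$ be the fraction of tie block $j$ covered by bought sources. The quantity

$$\Phi(b)=\frac1N\sum_{j=1}^N\sum_{i=1}^N\chi_{j,i}+\frac DN\sum_{j=1}^N\chi_j$$

is computable in polynomial time and is at most $N+D$.

**Lemma C.1.** *In the YES case, every $\beta$-dominant allocation satisfies $\mathbf E\,\Phi(b)\ge\beta(N+D)$.*

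*Proof.* Fix a cover of $U$ by $k$ sets. For $h\in\{1,\dots,N\}$, define $\tilde b_h$ as follows. In race block $j$, let $i\in\{1,\dots,N\}$ satisfy $i\equiv j+h\pmod N$. The competitor buys the cover with delay $i+1$ if $i<N$, and buys nothing if $i=N$. It also buys the cover in every tie block except block $h$. The total cost is at most $\Pi+De^{-\mu}\le r\Pi$, so $\tilde b_h$ is admissible.

An informed advertiser buys the cover with delay $i$ in race block $j$, and the cover in tie block $h$. This costs $B$, so $\mathrm{opt}(\tilde b_h)\ge(N+D)|U|$. On the other hand, $\frac1N\sum_hf(b\mid\tilde b_h)=|U|\,\Phi(b)$ for every $b$. Averaging (1) over $h$ proves the lemma. □

**Lemma C.2.** *In the NO case, every allocation satisfies*

$$\Phi(b)\le(\alpha(r)+\eta)(N+D)+r+1+(w\cdot b-B).$$

*Proof.* Let $kx_{j,i}$ and $kx_j$ be the numbers of bought sources that enter the definitions of $\chi_{j,i}$ and $\chi_j$. By the choice of prices,

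$$\frac1N\sum_{j,i}e^{-\sigma i/N}x_{j,i}+\frac DN\sum_je^{-\mu}x_j\le w\cdot b.$$

Apply (11), followed by the tangent inequality $\varphi(x)\le\varphi(z)+e^{-z}(x-z)$. We take $z=\sigma i/N$ for $x_{j,i}$ and $z=\mu$ for $x_j$. This gives

$$\Phi(b)\le\sum_{i=1}^N\varphi(\sigma i/N)+D\varphi(\mu)+w\cdot b-\sigma\Pi-\mu De^{-\mu}+\eta(N+D).$$

By (2), the first sum is at most $N\alpha(r)+1$, and $\varphi(\mu)=\alpha(r)$. Since $1-\sigma=(r-1)\mu$ and $\Pi\le N$, we also have

$$B-\sigma\Pi-\mu De^{-\mu}=\pi_0+\mu\big((r-1)\Pi-De^{-\mu}\big)\le(r-1)+1.$$

Combining these bounds proves the lemma. □

To make the instance rational, increase each of the constants $\pi_0,\dots,\pi_N$ to a rational number by a factor of at most $1+\delta$. Use a rational budget between $(1+\delta)B$ and $(1+2\delta)B$, where $\delta=1/(2B)$. The allocations in Lemma C.1 remain admissible and feasible, respectively. Every feasible allocation costs at most $B+1$ at the original prices. Scaling all costs makes the budget an integer.

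By Lemma C.2 and the choice of $N$, in the NO case every feasible $b$ has $\Phi(b)\le(\alpha(r)+\varepsilon/2)(N+D)$. In the YES case, an $(\alpha(r)+\varepsilon)$-dominant allocation exceeds this bound with probability at least $\varepsilon/2$, by Lemma C.1 and $\Phi\le N+D$. An algorithm drawing such allocations would therefore imply NP = RP.

**Networks with $r=1$.** Take $N$ blocks indexed by $j\in\mathbf Z_N$, each with $k$ nodes for every element of $U$. For each $C\in\mathcal C$ and $d\in\mathbf Z_N$, add a node $(C,d)$. It has arcs to all copies of the elements of $C$, with delay $1+((d+j)\bmod N)$ in block $j$. Both players have $k$ seeds.

For a seed set $X$ and $0\le i<N$, let $\chi_{j,i}$ be the fraction of block $j$ reached from $X$ by an arc of delay at most $i$. Let $\Phi(X)$ be the average of these $N^2$ numbers. Each node $(C,d)$ has delay at most $i$ in exactly $i$ blocks. In the NO case, (11) and Jensen's inequality therefore give

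$$\Phi(X)\le\frac1N\sum_{i=0}^{N-1}\varphi(i/N)+\eta\le\frac1e+\eta.$$

In the YES case, let $Y_h$ consist of the nodes $(C,h)$ with $C$ in the cover. The response $Y_{h-1}$ wins $N-1$ blocks, so $\mathrm{opt}(Y_h)\ge(N-1)k|U|$. The average of $f(X\mid Y_h)$ over $h$ is at most $Nk|U|\Phi(X)+k$, where the last term accounts for the seeds themselves. Thus a $(1/e+\varepsilon)$-dominant set has $\mathbf E\,\Phi(X)\ge1/e+\varepsilon-2/N$. Since $\eta+2/N<\varepsilon/2$, we can distinguish the two cases as before. □

### C.2. Proof of Theorem 4.2

For existence, let $X^*$ maximize $F$ among sets of at most $2k$ elements. Split it into sets $X_1$ and $X_2$ of at most $k$ elements each. If $|O|,|Y|\le k$, then

$$f(X_1\mid Y)+f(X_2\mid Y)\ge f(X^*\mid Y)\ge F(X^*)-F(Y)\ge f(O\mid Y).$$

Hence a uniform choice between $X_1$ and $X_2$ is $1/2$-dominant.

For the lower bound, let $m=\lfloor n/2\rfloor$ and $\delta=2^{-m}/m$. Put $h_0(X)=2^{-|X|}$ if $|X|<m$, and $h_0(X)=0$ otherwise. Choose a uniformly random $k$-set $Y$ and a uniformly random element $o\notin Y$. Let $F=1-h$, where

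$$h(X)=\begin{cases}h_0(X)&\text{if }Y\not\subseteq X,\\ \delta\,\max\{m-|X|,0\}\cdot\mathbf 1[o\notin X]&\text{if }Y\subseteq X.\end{cases}$$

We check that $h$ is nonincreasing and supermodular. Note that $0\le h\le h_0$. If $Y\not\subseteq X$ and $u\notin X$, then $h(X+u)\le h_0(X+u)\le h(X)/2$. For distinct $u,v\notin X$, this gives

$$h(X+u)+h(X+v)\le h(X)+h(X+u+v).$$

On the supersets of $Y$, the function $h$ is a product of two nonnegative, nonincreasing, supermodular functions, and so it has the same properties. Thus $F$ is monotone and submodular.

Fix the random bits of an algorithm that makes at most $J$ queries, and let $X_0$ be its output on the oracle $1-h_0$. A query $X$ distinguishes $F$ from $1-h_0$ only if $|X|<m$ and $Y\subseteq X$. For a fixed $X$, this has probability at most $2^{-k}$. Hence, with probability at least $1-J2^{-k}-k/n$, the algorithm outputs $X_0$ on $F$ as well, and $o\notin X_0$. In that case $f(X_0\mid Y)\le\delta k$, whereas $\mathrm{opt}(Y)=f(\{o\}\mid Y)=\delta(m-k)$.

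Averaging over the random bits, we find a pair $(Y,o)$ for which the expected ratio is at most

$$J2^{-k}+\frac kn+\frac k{m-k}.$$

This is $O(\log^2n/n)$ when $J$ is polynomial in $n$. □
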